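# On Testing of Samplers with Untrusted Subqueries

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained sampler receives a formula $\varphi$ and a weight function, and should return each solution with probability proportional to its weight. The tester Barbarik2 of Meel, Pote and Chakraborty (2020) separates $\varepsilon$-close samplers from $\eta$-far ones with $\tilde O(tilt^2/(\eta(\eta-6\varepsilon)^3))$ samples, where $tilt$ is the largest ratio between the weights of two solutions. Its successor, Barbarik3, has cost linear in the number of variables. Both run the sampler on auxiliary formulas and trust the answers, so both can reject a sampler that is exactly right on $\varphi$.

We design a tester, Arbiter, that accepts every sampler that is $\varepsilon$-close on $\varphi$, whatever it does on other formulas. It rejects $\eta$-far samplers under the same assumption as Barbarik2, for all $\varepsilon\le 1/2$ and all $\eta>\varepsilon$. At constant confidence it draws $O\big(\Delta^{-2}+\Delta^{-1}\sqrt{L/\ln(e+\Delta^2L)}\big)$ samples, where $\Delta=\eta^2-\varepsilon^2$ and $L\le 1+\ln tilt$. For $\eta\le3/4$ we prove a lower bound that matches in all parameters, including the confidence. The match is up to a constant when $\eta$ is bounded away from zero, and up to $O(\sqrt{\ln\ln(8/\eta)})$ in general.

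## 1 Introduction

Probabilistic inference and randomized verification often need samples from a weighted set of solutions of a Boolean formula. Exact samplers are slow, and fast samplers usually lack guarantees. One would therefore like to test a fast sampler against a slow ideal one. With ordinary samples alone, this takes a number of samples exponential in the number of variables.

Chakraborty and Meel [8] avoided this cost for uniform targets by means of *subqueries*. A subquery runs the sampler on a derived formula with just two solutions. Meel, Pote and Chakraborty [12] extended the method to arbitrary weights. Their main theorem gives, for $\eta>6\varepsilon$, a tester whose cost is quadratic in the tilt. Pote and Meel [16] then obtained a cost linear in the number of variables, in a narrower range of $\varepsilon$.

These testers also have a qualitative limitation. Consider a sampler that is exactly uniform on a formula $\varphi$ with many solutions, but answers each subquery with the lexicographically smaller solution. Each round of Barbarik2 rejects it with probability close to $1/2$. A rejection thus does not show that the samples for $\varphi$ are wrong. This raises a question: *can a tester use subqueries without trusting them, and how many samples does it need?*

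Our main contribution is such a tester, Arbiter. It strengthens Theorem 1 of [12] in three ways, with no new assumption on the sampler under test.

1. **Completeness.** Closeness on $\varphi$ alone guarantees acceptance.
2. **Tolerance.** The condition $\eta>6\varepsilon$ becomes $\eta>\varepsilon$, which is best possible.
3. **Cost.** For fixed $\varepsilon,\eta,\delta$, the bound $tilt^2$ becomes $\sqrt{\ln tilt/\ln\ln tilt}$. This counts the samples from both samplers.

For $\eta\le 3/4$ we show that this dependence on the tilt is optimal, even under the weaker completeness requirement of [12].

Arbiter calls the ideal sampler on formulas derived from $\varphi$, as the model of [12] permits. We also give a variant that calls it only on $\varphi$, as Barbarik2 does. The variant keeps improvements 1 and 2, and its cost is logarithmic in the tilt.

## 2 Notations and Preliminaries

Fix a satisfiable formula $\varphi$, a set $S$ of its variables, and a weight function $\mathtt{wt}:\{0,1\}^{S}\to(0,1)$. Let $\Omega$ be the set of projections on $S$ of the solutions of $\varphi$. Put
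$$q(x)=\frac{\mathtt{wt}(x)}{\sum_{y\in\Omega}\mathtt{wt}(y)},\qquad tilt=\max_{x,y\in\Omega}\frac{\mathtt{wt}(x)}{\mathtt{wt}(y)}.$$

**Definition 1 (Samplers).** A sampler takes a formula, a sampling set and a weight function, and returns a random projected solution. As in [12], its samples are independent, with a distribution determined by the input. The ideal sampler $\mathcal A$ samples proportionally to the weights on every input. We write $p$ for the distribution of the sampler under test, $\mathcal G$, on $(\varphi,S,\mathtt{wt})$.

**Definition 2 (Closeness and farness).** $\mathcal G$ is *$\varepsilon$-close on $\varphi$* if $|p(x)-q(x)|\le\varepsilon q(x)$ for all $x\in\Omega$. It is *$\varepsilon$-close everywhere* if the same holds on every input. It is *$\eta$-far on $\varphi$* if $\sum_x|p(x)-q(x)|\ge\eta$.

The distribution $(\frac{1+\varepsilon}2,\frac{1-\varepsilon}2)$ is both $\varepsilon$-close to and $\varepsilon$-far from uniform. Hence $\eta>\varepsilon$ is necessary.

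### 2.1 Calls to the Ideal Sampler

Let $B\subseteq\Omega$ be a nonempty set defined by thresholds on the weight. Running $\mathcal A$ on $\varphi\wedge[x\in B]$ gives a sample from $q$ conditioned on $B$, written $q|B$.

For positive integers $Y,M$, let fresh variables encode an integer $z\ge0$, and define
$$\varphi_{B,Y,M}=\varphi\wedge[z<Y+M]\wedge\big([z<Y]\vee[x\in B]\big).$$
The comparisons on $z$ play the role of the chain formulas of [9]. Add the fresh variables to the sampling set, and give $(x,z)$ the weight $\mathtt{wt}(x)$. A sample of $\mathcal A$ then satisfies
$$\Pr[z<Y]=\frac{Y}{Y+Mq(B)}.\tag{1}$$
If $\mathtt{wt}$ is given by a circuit, these formulas have polynomial-size CNF encodings. Our sample bounds do not depend on how $\mathtt{wt}$ is represented.

### 2.2 Kernels and the Subquery Consistency Assumption

A *kernel* is a possibly randomized procedure that maps distinct $x,y\in\Omega$ to a formula whose projected solutions are exactly $x$ and $y$. We fix any kernel, for example that of [12]. A *subquery* on $\{x,y\}$ calls the kernel afresh, with the pair in lexicographic order, and draws one sample of $\mathcal G$ on the result.

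**Definition 3 ([8, 12]).** $\mathcal G$ is *subquery consistent* if a subquery on $\{x,y\}$ returns $x$ with probability $p(x)/(p(x)+p(y))$ whenever the denominator is positive.

**Definition 4 (Testers).** A *strong $(\varepsilon,\eta,\delta)$-tester* does each of the following with probability at least $1-\delta$:

- it accepts if $\mathcal G$ is $\varepsilon$-close on $\varphi$;
- it rejects if $\mathcal G$ is subquery consistent and $\eta$-far on $\varphi$.

A *weak* tester has the same rejection guarantee, but need only accept samplers that are $\varepsilon$-close everywhere.

Theorem 1 of [12] shows that Barbarik2 is a weak tester.

## 3 Related Work

Conditional sampling was introduced in [6, 7]. Consistent subqueries implement the pair-conditional oracle of [6]. For a fully known target and $\varepsilon=0$, Narayanan [13] gave a tester with $\tilde O(\sqrt{|S|}/\eta^2)$ queries and a nearly matching lower bound. It assumes that the pair oracle is exact.

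The closest earlier result for $\varepsilon>0$ is Barbarik3 [16]. In our $\ell_1$ normalization it requires $\eta>23.2\varepsilon$. It uses exact target probabilities and makes
$$\tilde O\left(\frac{|S|}{\eta^2}+\frac{\sqrt{|S|}\log|S|}{\eta^3(\eta-23.2\varepsilon)}\right)$$
queries. Other work treats Horn formulas [3], or assumes that the sampler supports subcube or interval conditioning [4, 5]. Appendix A credits the techniques that we borrow.

## 4 An Overview of the Arbiter Algorithm

Arbiter groups the solutions into buckets of comparable weight. Let $r(x)=p(x)/q(x)$. For $x,y$ in one bucket, the subroutine Coin turns subqueries into a random sign, whose mean we call $\beta_{xy}$. If $\mathcal G$ is consistent, then $\beta_{xy}=(r(x)-r(y))/(r(x)+r(y))$. Otherwise $\beta_{xy}$ can be anywhere in $[-1,1]$.

The main idea is to treat $\beta_{xy}$ as a prediction and to score it against samples drawn on $\varphi$ itself. Define the following polynomials in $\beta$:
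$$a=1+2\beta^2+8\beta^4,\qquad d=8\beta^2(\beta^2-\varepsilon^2)^2,$$
$$h=2a-1,\qquad f=2a\beta-h,\qquad g=h-2a\beta^2+d-\varepsilon^2.$$
The score is
$$\Psi(r,r',\beta)=h(\beta)\,rr'+f(\beta)\,r+f(-\beta)\,r'+g(\beta).$$

For intuition, put $u=r-1$ and $u'=r'-1$. With $a=1$ and $d=0$, the score would be
$$\tfrac12(u^2+u'^2)-\varepsilon^2-\tfrac12(u-u'-2\beta)^2.$$
A poor prediction of $u-u'$ can only lower this score, and so cannot cause a rejection. A consistent prediction is accurate when $r+r'$ is near $2$. The higher-order terms of $a$ and $d$ compensate in all other cases (Lemma 5).

The terms of $\Psi$ that are constant or linear in $p$ are estimated directly. The term $rr'$ needs two samples of $\mathcal G$ in the same bucket, weighted by the reciprocal of the bucket's target mass. The subroutine Weight supplies this weight through (1).

The polynomials are estimated from fresh calls to $\mathrm{Coin}(x,y)$.

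- For $\hat f(x,y)$ and $\hat g(x,y)$, draw six signs $c_1,\dots,c_6$ and replace each $\beta^j$ by $c_1\cdots c_j$.
- For $\hat h(x,y)$, let $D,D'$ be sums of seven signs each. Put $X=(D^2-7)/42$ and $X'=(D'^2-7)/42$, and return $1+2X+2X'+16XX'$.

Below, $C_1$ is a large absolute constant, and $C_2$ is a constant that is large in terms of $C_1$.

**Algorithm 1: Arbiter$(\mathcal G,\mathcal A,\varepsilon,\eta,\delta,\varphi,S,\mathtt{wt})$**

1. Set $\eta\gets\min\{\eta,3/4\}$, $\Delta\gets\eta^2-\varepsilon^2$, $H\gets\lceil C_1/\Delta\rceil$ and $n\gets\lceil C_2\ln(1/\delta)/\Delta^2\rceil$.
2. Draw $n$ samples from $q$. Let $hi$ be their largest weight. Let $lo$ be the maximum of their smallest weight and $2^{-|S|-4}\Delta\cdot hi$.
3. Set $R\gets2+\lfloor(\ln(hi/lo)/n)^{1/4}\rfloor$ and $K\gets2+\lfloor\log_R(hi/lo)\rfloor$.
4. Let $B_0=\{x:\mathtt{wt}(x)\notin[lo,hi]\}$. For $1\le b<K$, let $B_b=\{x\notin B_0:R^{b-1}\le\mathtt{wt}(x)/lo<R^b\}$. Write $b(x)$ for the index of the bucket of $x$.
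5. Set $k\gets\lceil\sqrt{K/n}\rceil$, $m\gets nk$, $M\gets nk^2$ and $Z_1,Z_2,U\gets0$.
6. Repeat $n$ times:
   - Draw $x\sim p$, $y\sim q|B_{b(x)}$, $x'\sim q$ and $y'\sim q|B_{b(x')}$.
   - Add $2\hat f(x,y)+\hat g(x',y')$ to $Z_1$.
7. Draw $y_1,\dots,y_m\sim p$. Let $Y_b$ be the number of them in $B_b$.
8. Repeat $m$ times:
   - Draw $x\sim p$. Set $b\gets b(x)$, $W\gets\mathrm{Weight}(b,Y_b)$ and $U\gets U+W$.
   - If $U>3n$, return REJECT.
   - If $W>0$, choose $j$ uniformly subject to $y_j\in B_b$, and add $W\hat h(x,y_j)$ to $Z_2$.
9. Return REJECT if $Z_1+Z_2>n\Delta/4$, and ACCEPT otherwise.

Arbiter also has a budget of $200Rn$ subqueries, and returns REJECT if it needs more.

**Algorithm 2: Coin$(x,y)$**

1. If $x=y$ or $x,y\in B_0$, return a uniform sign.
2. Let $\sigma$ be the answer to a subquery on $\{x,y\}$.
3. With probability $\min\{\mathtt{wt}(x),\mathtt{wt}(y)\}/\mathtt{wt}(\sigma)$, return $+1$ if $\sigma=x$ and $-1$ if $\sigma=y$. With the remaining probability, go to step 2.

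**Algorithm 3: Weight$(b,Y)$**

1. If $Y=0$, return $0$.
2. Run $\mathcal A$ on $\varphi_{B_b,Y,M}$ until a sample has $z\ge Y$ or $H$ samples have been drawn.
3. Return the number of samples with $z<Y$.

### 4.1 Theoretical Analysis

Throughout, $\Delta=\eta^2-\varepsilon^2$ and $N=\ln(1/\delta)/\Delta^2$.

**Theorem 1.** *Let $0\le\varepsilon\le1/2$, $\varepsilon<\eta\le2$ and $0<\delta\le1/4$. Put $L=1+\ln\min\{tilt,\ 2^{|S|+4}/\Delta\}$. Arbiter is a strong $(\varepsilon,\eta,\delta)$-tester. On every run, the number of samples it draws from $\mathcal G$ and $\mathcal A$ together is*
$$O\left(N+\sqrt{\frac{NL}{\ln(e+L/N)}}\right).$$

The tester needs to know neither the tilt nor the total weight. The second theorem uses exactly the access that Barbarik2 uses.

**Theorem 2.** *For the same parameters there is a strong tester that calls $\mathcal A$ only on $\varphi$ and evaluates $\mathtt{wt}$ only on sampled points. It draws $O\big((L/\Delta+\sqrt L/\Delta^2)\ln\frac1\delta\big)$ samples from $\mathcal A$, and $O\big((\Delta^{-2}+\Delta^{-1}\sqrt{L/\ln(e+\Delta^2L)})\ln\frac1\delta\big)$ samples from $\mathcal G$.*

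The lower bounds count only samples from $\mathcal G$, in the worst case. They allow unlimited computation and unlimited use of $\mathcal A$.

**Theorem 3.** *Let $0\le\varepsilon<\eta\le3/4$, $0<\delta\le1/4$, and let $L\ge1$ be any number.*

*(a) There is a 2-CNF formula with log-linear weights and $\ln tilt\le L$ on which every strong tester needs*
$$\Omega\left(N+\sqrt{\frac{NL}{\ln(e+L/N+\ln(1/\eta))}}\right)\ \text{samples}.$$

*(b) If $L\ge\Delta^{-3}$ and $L$ exceeds an absolute constant, there is such a formula, with $|S|\le L$, on which every weak tester needs $\Omega(\Delta^{-1}\sqrt{L/\ln L})$ samples.*

The proofs are in Appendices B, C and D.

## 5 Evaluation

Our evaluation is analytical. We ran no experiments, and the constants in our proofs are large.

**RQ1. How do the guarantees compare?** The table shows the total cost for fixed $\varepsilon,\eta,\delta$. In this regime $L=O(\min\{1+\ln tilt,|S|\})$.

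| Tester | Range | Closeness on $\varphi$ suffices | Access to the target | Cost |
|---|---|---|---|---|
| Barbarik2 [12] | $\eta>6\varepsilon$ | no | samples, weights | $O(tilt^2)$ |
| Barbarik3 [16] | $\eta>23.2\varepsilon$ | no | samples, probabilities | $O(\lvert S\rvert)$ |
| Theorem 2 | $\eta>\varepsilon$ | yes | samples, weights | $O(L)$ |
| Theorem 1 | $\eta>\varepsilon$ | yes | $\mathcal A$ on derived formulas, weights | $O(\sqrt{L/\ln(e+L)})$ |

For $\eta>6\varepsilon$ we have $\Delta=\Theta(\eta^2)$. So even when $\eta$ varies, the bound of Theorem 2 is within both earlier bounds, up to the logarithms that they hide.

**RQ2. How close is Theorem 1 to optimal?** Let $\eta\le3/4$. The bounds of Theorems 1 and 3(a) differ by a factor $O(\sqrt{\ln\ln(8/\eta)})$. They agree up to a constant if $\eta$ is bounded away from zero, if $L\le N$, or if $L\ge N\ln(1/\eta)$. For fixed parameters, weak and strong testing both have worst-case complexity $\Theta(\sqrt{\ln tilt/\ln\ln tilt})$. In terms of the dimension, this is $\Theta(\sqrt{|S|/\ln|S|})$.

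**RQ3. What does it cost to distrust subqueries?** For $\varepsilon=0$, our bound contains the term $\eta^{-4}$, so the tester of [13] is cheaper when $\eta$ is very small. Theorem 3(a) shows that no strong tester can avoid this term.

## 6 Conclusion

Weighted samplers can be tested for every $\eta>\varepsilon$ with $\varepsilon\le1/2$, at a cost sublogarithmic in the tilt, and in such a way that a rejection refers to the input formula.

Three questions are not settled here. The first is the factor $\sqrt{\ln\ln(8/\eta)}$ between our bounds. The second is the exact complexity of weak testing when $L<\Delta^{-3}$. The third is the optimal number of ideal samples in Theorem 2.

## Broader Impact

A rejection by Arbiter is evidence against the samples for $\varphi$, whether or not the sampler is consistent. An acceptance remains conditional on subquery consistency, and should be reported with that condition.

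# Appendix

## A Relationship of Arbiter with Property Testing

Several ingredients are known.

- Restricting pair queries to buckets of similar target weight appears in [13, 16].
- Geometric variables are used to estimate ratios in [13].
- Collision statistics go back to [11], and testing with tolerance in $\chi^2$ distance to [1].
- Scoring a prediction so that errors only lower the score is the principle of variational divergence estimation [14].
- Distribution testing with an untrusted predicted distribution is studied in [2].

Our hard instances combine the perturbation of [15] with the geometrically growing levels of [6, 13]. For $\varepsilon=0$, Theorem 3(b) is essentially the lower bound of [13]. We simulate subqueries by the two-coin method of [10].

The new ingredients are the score $\Psi$, its estimator, and the lower-bound analysis for inconsistent samplers.

## B Proof of Correctness of Arbiter

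We assume $\eta\le3/4$. If step 1 lowers $\eta$, the guarantee only becomes stronger. The new $\Delta$ is then at least $5/16$, so $N$ and $L$ change by constant factors. Theorem 1 follows from three lemmas.

**Lemma 1.** *If $\mathcal G$ is $\varepsilon$-close on $\varphi$, Arbiter accepts with probability at least $1-\delta$.*

**Lemma 2.** *If $\mathcal G$ is subquery consistent and $\eta$-far on $\varphi$, Arbiter rejects with probability at least $1-\delta$.*

**Lemma 3.** *Arbiter always draws $O(N+\sqrt{NL/\ln(e+L/N)})$ samples.*

We use two standard inequalities.

- **McDiarmid.** If changing one of $m$ independent arguments changes $F$ by at most $c$, then $\Pr[|F-\mathbb EF|>s]\le2\exp(-2s^2/(mc^2))$.
- **Bernstein.** A sum of independent variables in $[0,c]$, with total variance at most $v$, deviates from its mean by more than $s$ with probability at most $2\exp(-s^2/(2v+2cs/3))$.

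The *full run* is Algorithm 1 without the test on $U$ and without the subquery budget. Arbiter either rejects early or agrees with the full run.

We ignore empty buckets, and write $p_b=p(B_b)$ and $q_b=q(B_b)$. Define
$$\Theta_b=\sum_{x,y\in B_b}p(x)p(y)h(\beta_{xy}),\qquad
\Gamma_b=\sum_{x,y\in B_b}\big(2p(x)f(\beta_{xy})+q(x)g(\beta_{xy})\big)\frac{q(y)}{q_b}.$$
A subquery depends only on the unordered pair, so $\beta_{yx}=-\beta_{xy}$ for every sampler. Consequently
$$\Phi_b:=\frac{\Theta_b}{q_b}+\Gamma_b=\frac1{q_b}\sum_{x,y\in B_b}q(x)q(y)\,\Psi(r(x),r(y),\beta_{xy}).\tag{2}$$

### B.1 The Score and Its Estimator

**Lemma 4.** *For every sampler, each subquery ends the current call to Coin with conditional probability at least $1/R$. The estimators $\hat f,\hat g,\hat h$ have means $f(\beta_{xy}),g(\beta_{xy}),h(\beta_{xy})$, and*
$$|\hat f|\le43,\qquad|\hat g|\le56,\qquad0\le\hat h\le21.$$
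*If $\mathcal G$ is consistent and $x,y\in B_b$ with $b\ge1$, then $r(x)-r(y)=\beta_{xy}(r(x)+r(y))$.*

*Proof.* Weights within $B_b$, for $b\ge1$, differ by a factor less than $R$. This gives the first claim.

The signs are independent, so $\mathbb E[c_1\cdots c_j]=\beta^j$ and $\mathbb EX=\mathbb EX'=\beta^2$. This gives the means. Summing absolute values of coefficients bounds $\hat f$ and $\hat g$. The estimator $\hat h$ is affine in each of $X,X'\in[-1/6,1]$, and its values at the corners are $21,0,0,7/9$.

Under consistency, Coin returns $+1$ and $-1$ in the ratio $p(x)/\mathtt{wt}(x):p(y)/\mathtt{wt}(y)$, which equals $r(x):r(y)$. If $x=y$ or $p(x)=p(y)=0$, both sides of the last identity vanish. ∎

**Lemma 5.** *Let $\varepsilon\le1/2$, $\eta\le3/4$, $|\beta|\le1$ and $r,r'\ge0$. Put $u=r-1$ and $u'=r'-1$.*

*(a) If $|u|,|u'|\le\varepsilon$, then $\Psi(r,r',\beta)\le0$.*

*(b) If $r-r'=\beta(r+r')$, then $\Psi(r,r',\beta)\ge\eta(|u|+|u'|)-\eta^2-\varepsilon^2$.*

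*Proof.* Expanding the definition gives
$$\Psi=(2a-1)uu'+2a\beta(u-u')-2a\beta^2+d-\varepsilon^2.\tag{3}$$

(a) This is affine in each of $u,u'$, so it suffices to check the four corners.

At $u=u'=\pm\varepsilon$, use $\varepsilon^2\le1/4$ and $(\beta^2-\varepsilon^2)^2\le\beta^4+1/16$:
$$\Psi=2(a-1)\varepsilon^2-2a\beta^2+d\le(\beta^2+4\beta^4)-(2\beta^2+4\beta^4+16\beta^6)+(8\beta^6+\tfrac12\beta^2)\le0.$$

At $u=-u'=s$, with $s=\pm\varepsilon$,
$$\Psi=(\beta-s)^2\big(8\beta^2(\beta+s)^2-2a\big)\le0,$$
because $8\beta^2(\beta+s)^2\le16\beta^4+4\beta^2\le2a$.

(b) Put $t=(u+u')/2\ge-1$ and $v=(u-u')/2$. The hypothesis says that $v-\beta=\beta t$. Since $uu'=t^2-v^2$, equation (3) gives
$$\Psi+\varepsilon^2=(2a-1)t^2+v^2-2a(v-\beta)^2+d=v^2+\big(2a(1-\beta^2)-1\big)t^2+d.\tag{4}$$

Suppose first that $\beta^2\le7/8$. We have $a(1-\beta^2)=1+\beta^2(1+6\beta^2-8\beta^4)\ge1$, since $1+6w-8w^2$ is concave and positive at $w=0$ and $w=7/8$. Hence
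$$\Psi+\varepsilon^2\ge v^2+t^2=\tfrac12(u^2+u'^2)\ge\eta(|u|+|u'|)-\eta^2.$$

Suppose next that $\beta^2>7/8$. Then $d\ge7(5/8)^2>5/2$. Substituting $v=\beta(1+t)$ in (4),
$$\Psi+\varepsilon^2=\beta^2(1+2t)+(2a-1)(1-\beta^2)t^2+d\ge\tfrac74(1+t)+\tfrac32.$$
On the other hand, $\eta(|u|+|u'|)\le\frac34(r+r'+2)=\frac32(1+t)+\frac32$. ∎

By (1), $\mathrm{Weight}(b,Y)$ is distributed as $\min\{H,G_\lambda\}$ with $\lambda=Y/(Mq_b)$. Here $G_\lambda$ is geometric:
$$\Pr[G_\lambda\ge j]=\Big(\frac{\lambda}{1+\lambda}\Big)^j,\qquad\mathbb EG_\lambda=\lambda,\qquad\mathbb EG_\lambda^2=\lambda+2\lambda^2.$$

**Lemma 6.** *Fix the buckets and numbers $\tilde q_b>0$ with $p_b\le100\tilde q_b$. Let $\tilde Z_2,\tilde U$ be the values of $Z_2,U$ in a full run where the law of Weight uses $\tilde q_b$ in place of $q_b$. With probability at least $1-\delta/2$, each of*
$$\Big|\frac{Z_1}n-\sum_b\Gamma_b\Big|,\qquad\Big|\frac{\tilde Z_2}n-\sum_b\frac{\Theta_b}{\tilde q_b}\Big|,\qquad\Big|\frac{\tilde U}n-\sum_b\frac{p_b^2}{\tilde q_b}\Big|$$
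*is at most $\Delta/16$.*

*Proof.* $Z_1$ is a sum of $n$ independent terms, each of mean $\sum_b\Gamma_b$ and absolute value at most $142$. So the first bound fails with probability at most $2e^{-\Omega(n\Delta^2)}$.

We treat $\tilde Z_2$ in three steps. The same argument with $\hat h$ replaced by $1$ applies to $\tilde U$.

Put $\lambda_b=Y_b/(M\tilde q_b)$. We have $m^2=Mn$, $K\le M$, $m\le M$ and $\mathbb EY_b^2\le mp_b+m^2p_b^2$. Therefore
$$m\sum_bp_b\,\mathbb E[\lambda_b+2\lambda_b^2]\le100n+2\cdot10^4\,n\Big(\frac KM+\frac mM\Big)\le5\cdot10^4\,n.\tag{5}$$

*Step 1: the mean.* Let
$$\omega(\lambda)=\mathbb E\min\{H,G_\lambda\}=\sum_{j=1}^H\Big(\frac{\lambda}{1+\lambda}\Big)^j.$$
Both $\omega(\lambda)$ and $\lambda-\omega(\lambda)$ are nondecreasing, so $\omega$ is $1$-Lipschitz. Also $0\le\lambda-\omega(\lambda)\le(\lambda+2\lambda^2)/H$.

The conditional mean of $\tilde Z_2$ given $y_1,\dots,y_m$ is
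$$F=m\sum_bp_b\,\omega(\lambda_b)A_b.$$
Here $A_b\in[0,21]$ is the average of $\mathbb E_{x\sim p|B_b}h(\beta_{xy_j})$ over the $y_j\in B_b$, and $A_b=0$ if there are none. Given any positive value of $Y_b$, the mean of $A_b$ is $\Theta_b/p_b^2$. By (5),
$$\Big|\mathbb EF-n\sum_b\Theta_b/\tilde q_b\Big|\le21\cdot5\cdot10^4\,n/H\le n\Delta/48$$
when $C_1$ is large.

*Step 2: dependence on the $y_j$.* Adding one point to $B_b$ changes $\omega(\lambda_b)$ by at most $1/(M\tilde q_b)$, and $A_b$ by at most $21/(Y_b+1)$. Since $\omega(\lambda_b)\le\lambda_b$, their product changes by at most $42/(M\tilde q_b)$. Replacing one $y_j$ therefore changes $F$ by at most $8400m/M$. As $m^3/M^2\le n$, McDiarmid's inequality gives $|F-\mathbb EF|\le n\Delta/48$, except with probability $2e^{-\Omega(n\Delta^2)}$.

Next let
$$V=m\sum_bp_b\min\{H^2,\lambda_b+2\lambda_b^2\}.$$
The minimum is $5H$-Lipschitz in $\lambda_b$, so replacing one $y_j$ changes $V$ by at most $1000Hm/M$. By (5) and McDiarmid's inequality, $V\le6\cdot10^4\,n$, except with probability $2e^{-\Omega(n/H^2)}$.

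*Step 3: the remaining randomness.* Given the $y_j$, the variable $\tilde Z_2$ is a sum of independent terms in $[0,21H]$, with total variance at most $441V$. If $V\le6\cdot10^4\,n$, Bernstein's inequality gives $|\tilde Z_2-F|\le n\Delta/48$, except with probability $2e^{-\Omega(n\Delta^2/C_1)}$.

The three errors sum to $n\Delta/16$. Each failure probability is at most $2\delta^{\Omega(C_2/C_1^2)}$, so their total is at most $\delta/2$ for large $C_2$. ∎

### B.2 Proof of Lemma 1

Fix any outcome of step 2. By (2) and Lemma 5(a), $\Phi_b\le0$ for every $b$, whatever the values $\beta_{xy}$ are.

Since $p_b\le\frac32q_b$, Lemma 6 applies with $\tilde q_b=q_b$. With probability at least $1-\delta/2$, the full run has
$$Z_1+Z_2\le n\Delta/8\qquad\text{and}\qquad U\le(3/2+\Delta/16)n<3n.\tag{6}$$

It remains to check the budget. Because of the test on $U$, Arbiter makes at most $12n+14\cdot3n=54n$ calls to Coin. By Lemma 4, it exceeds the budget with probability at most
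$$\Pr[\mathrm{Bin}(200Rn,1/R)<54n]\le2e^{-\Omega(n)}\le\delta/2.$$
If (6) holds and the budget suffices, Arbiter accepts. ∎

### B.3 Proof of Lemma 2

We first show that $q_0\le\Delta/8$ with probability at least $1-\delta/2$.

Let $w$ be the largest weight with $q(\{x:\mathtt{wt}(x)\ge w\})>\Delta/32$. If step 2 sees a weight of at least $w$, then the mass above $hi$ is at most $\Delta/32$. This fails with probability at most $(1-\Delta/32)^n\le\delta/4$. The same argument bounds the mass below the smallest sampled weight. Finally, the points of weight below $2^{-|S|-4}\Delta\cdot hi$ have total mass at most $\Delta/16$. This proves the claim.

Fix buckets with $q_0\le\Delta/8$. Put
$$\tilde q_b=\max\{q_b,p_b/100\},\qquad\tilde\Phi_b=\Theta_b/\tilde q_b+\Gamma_b,\qquad D_b=\sum_{x\in B_b}|p(x)-q(x)|.$$
There are three cases.

*Case 1: $p_b\le100q_b$ and $b\ge1$.* Here $\tilde\Phi_b=\Phi_b$. By (2), Lemma 4 and Lemma 5(b),
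$$\tilde\Phi_b\ge2\eta D_b-(\eta^2+\varepsilon^2)q_b.$$

*Case 2: $p_b\le100q_b$ and $b=0$.* Here $\beta_{xy}=0$, so $\Psi=uu'-\varepsilon^2$. Since $|p_0-q_0|\ge D_0-2q_0$,
$$\tilde\Phi_0=\frac{(p_0-q_0)^2}{q_0}-\varepsilon^2q_0\ge2\eta|p_0-q_0|-(\eta^2+\varepsilon^2)q_0\ge2\eta D_0-(\eta^2+\varepsilon^2)q_0-\frac{3\Delta}8.$$

*Case 3: $p_b>100q_b$.* Since $h\ge1$, we have $\Theta_b\ge p_b^2$. Lemma 4 and $D_b\le2p_b$ give
$$\tilde\Phi_b\ge100p_b-86p_b-56q_b\ge13p_b\ge2\eta D_b.$$

Summing over $b$ and using $\sum_bD_b\ge\eta$,
$$\sum_b\tilde\Phi_b\ge2\eta^2-(\eta^2+\varepsilon^2)-3\Delta/8=5\Delta/8.$$

Replacing $q_b$ by $\tilde q_b\ge q_b$ makes every weight $W$ stochastically smaller. Couple the two full runs so that the weights are ordered and the samples, partners and scores are shared. Since $\hat h\ge0$, this gives $Z_2\ge\tilde Z_2$. By Lemma 6, with probability at least $1-\delta/2$,
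$$Z_1+Z_2\ge n\Delta/2.\tag{7}$$
The full run then rejects, and so does Arbiter. ∎

### B.4 Proof of Lemma 3

A call to Weight that returns $W$ draws at most $W+1$ samples. These calls therefore draw at most $m+3n+H$ samples in total. All other steps draw at most $5n+2m+200Rn$. The total is $O(m+Rn)$.

Let $s=\ln(hi/lo)/n$. Step 2 ensures $\ln(hi/lo)\le L$, so $s\le L/N$. Since $R^4\ge e+s$, we have $K\le2+4ns/\ln(e+s)$. Also $m\le n+\sqrt{nK}$. Hence
$$m+Rn=O\Big(n\big(1+s^{1/4}+\sqrt{s/\ln(e+s)}\big)\Big)=O\Big(n\big(1+\sqrt{s/\ln(e+s)}\big)\Big).$$
The last expression increases with $s$, and $n=O(N)$. ∎

## C Testing with Ordinary Ideal Samples

We prove Theorem 2 by simulating Arbiter with $\delta=1/20$. Thus $n=O(\Delta^{-2})$.

**The simulation.** After step 5, set $t=C_3m\sqrt K$ for a large constant $C_3$. Generate two independent Poisson processes of rate $1$ on $[0,t]$, and mark each point with a sample from $q$. Reject, before drawing the marks, if there are more than $40t$ points. In each process, the points marked in the different buckets form independent Poisson processes of rates $q_b$.

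- Serve the $j$-th request for $q|B_b$ with the $j$-th mark in $B_b$ of the first process. If there is none, omit the corresponding term $2\hat f$ or $\hat g$. Reject if more than $n\Delta/1000$ terms are omitted.
- Serve the $j$-th call $\mathrm{Weight}(b,Y)$ with $Y\ge1$ by returning $\min\{H,\mathrm{Poi}(YE/M)\}$. Here $E$ is the $j$-th interarrival time in $B_b$ of the second process. Reject if that arrival does not exist.

Since $E$ is exponential with rate $q_b$, the variable $\mathrm{Poi}(YE/M)$ is geometric with mean $Y/(Mq_b)$. Extending both processes to $[0,\infty)$ would therefore simulate the full run exactly.

Omitted terms change $Z_1$ by at most $86n\Delta/1000<n\Delta/8$. So (6) and (7) still give the correct verdict in step 9. It remains to show that the new rejections are rare when $\mathcal G$ is $\varepsilon$-close on $\varphi$. The limit of $40t$ points is exceeded with probability at most $1/20$, by Markov's inequality.

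**Shortages.** Let $X$ be a sum of independent indicators with $\mathbb EX\le\mu q_b$. Let $P\sim\mathrm{Poi}(tq_b)$ be independent of $X$, and suppose $\zeta=t/(2\mu)\ge2$. Markov's inequality for $\zeta^{X-P}$ gives
$$\Pr[X\ge P+j]\le\zeta^{-j}e^{\mu q_b(\zeta-1)-tq_b(1-1/\zeta)}\le\zeta^{-j}e^{-tq_b/4}.\tag{8}$$

For the first process take $\mu=3n$. Summing (8) over $j\ge1$ and over the buckets, the expected number of omitted terms is at most $12nK/t$. Since $t\ge C_3K\sqrt n\ge C_3K/\Delta$, this is at most $12n\Delta/C_3$.

For the second process take $\mu=2m$. A shortage in $B_b$ also requires the independent event $Y_b\ge1$, which has probability at most $2mq_b$. The probability of any shortage is thus at most
$$\sum_b2mq_b\cdot\frac{4m}te^{-tq_b/4}\le\frac{32Km^2}{t^2}=\frac{32}{C_3^2}.$$

For large $C_3$, the simulation errs with probability at most $1/5$. Since $K=O(L)$, it draws
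$$O(t)=O(K\sqrt n+n\sqrt K)=O(L/\Delta+\sqrt L/\Delta^2)$$
samples from $\mathcal A$. Lemma 3 bounds its samples from $\mathcal G$. A majority vote over $O(\ln(1/\delta))$ runs proves Theorem 2. ∎

## D Proof of the Lower Bounds

### D.1 A Game with Hidden Signs

Let $z\in\{\pm1\}^K$ be uniform and hidden. Let $\theta\in\{\varepsilon,\eta\}$, and put $\kappa=8\eta/7\le6/7$.

A player receives $m\le K$ observations $(j,s)$, independent given $z$. In each, $j$ is uniform in $[K]$ and $s$ is a sign of mean $\theta z_j$. The player then adaptively requests *flips*. A flip at $j$ is a fresh sign of mean $\kappa z_j$. The player halts almost surely, and $P_\theta$ denotes the law of its output.

**Lemma 7.** *If the expected number of flips for $\theta=\varepsilon$ is at most $F$, then for every integer $J\ge1$,*
$$\mathrm{KL}(P_\varepsilon\|P_\eta)\le\Big(432\Delta^2+\frac{4(\eta-\varepsilon)^2}{J!}\Big)\frac{m^2}K+64J^2\Delta^2F.$$

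*Proof.* For two signs with means $\alpha,\alpha'\in[-6/7,6/7]$, the divergence is at most
$$\frac{(\alpha-\alpha')^2}{1-\alpha'^2}\le4(\alpha-\alpha')^2.$$
Let $\tau=\operatorname{artanh}$. On $[0,3/4]$ we have $\tau'\le3$ and $\tau(\theta)\le3\theta$. Note also that $\eta(\eta-\varepsilon)\le\Delta$.

First reveal the indices of all observations, and let $n_j$ count the index $j$. Reveal also $z_j$ whenever $n_j>J$. The law of this information does not depend on $\theta$, and revealing it cannot decrease the divergence. We apply the chain rule to the signs and then to the flips. Put $\lambda=m/K\le1$. The $i$-th factorial moment of $n_j$ is at most $\lambda^i$.

*Signs at an index with $n_j>J$.* Each contributes at most $4(\eta-\varepsilon)^2$. Moreover,
$$\mathbb E[n_j\mathbf 1(n_j>J)]\le\lambda^{J+1}/J!\le\lambda^2/J!.$$

*Signs at any other index.* After $i$ signs with sum $D$, the next sign has conditional mean $\theta\tanh(D\tau(\theta))$. On $[\varepsilon,\eta]$, its derivative in $\theta$ has absolute value at most $6i\eta$. This sign therefore contributes at most $144i^2\Delta^2$. Moreover,
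$$\mathbb E\sum_{i<n_j}i^2\le\mathbb E[n_j^2(n_j-1)]\le\lambda^3+2\lambda^2\le3\lambda^2.$$
Summing these two contributions over $j$ gives the first term of the lemma.

*Flips.* A flip at a revealed index contributes nothing. The likelihood factorizes over the indices, even when requests are adaptive. A flip at an unrevealed index thus has conditional mean
$$\kappa\tanh\big(D\tau(\theta)+D'\tau(\kappa)\big),$$
where $D$ is the sum of the observed signs at that index and $D'$ is the sum of its earlier flips. Since $|D|\le J$, the means for the two values of $\theta$ differ by at most $3\kappa J(\eta-\varepsilon)\le4J\Delta$. Each flip contributes at most $64J^2\Delta^2$.

If the number of flips is unbounded, truncate it and pass to the limit by lower semicontinuity of the divergence. ∎

### D.2 From Testers to Players

Suppose $K\ge2$ and $\Omega$ is divided into $2K$ *levels* $(j,s)\in[K]\times\{\pm1\}$. Suppose that the levels have equal $q$-mass, and that the weight is constant on each. For $x$ in level $(j,s)$, put
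$$p_\theta(x)=(1+\theta sz_j)\,q(x).$$

Define a sampler $\mathcal G_{\theta,z}$ as follows.

- On $(\varphi,S,\mathtt{wt})$ it samples from $p_\theta$.
- On an input $(\psi,S,\mathtt{wt})$ whose projected solutions form a pair in $\Omega$, it samples from $p_\eta$ conditioned on that pair. This does not depend on $\theta$.
- On all other inputs it is ideal.

Then $\mathcal G_{\varepsilon,z}$ is $\varepsilon$-close on $\varphi$, while $\mathcal G_{\eta,z}$ is consistent and $\eta$-far.

A player can simulate any tester that draws at most $m$ samples from $\mathcal G_{\theta,z}$. An observation $(j,s)$ yields a sample from $p_\theta$, by choosing a uniform point of level $(j,s)$. Ideal samples need no information about $z$. A pair within one level is answered by a fair coin.

For any other pair, proceed in rounds. Propose one of the two points with probability proportional to its weight, and let $(j,s)$ be its level.

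- With probability $1/16$, output it outright.
- With probability $7/8$, output it if a flip at $j$ equals $s$.
- If nothing was output, start a new round.

A proposal is output with probability $(1+\eta sz_j)/2$, so the answer has the required law.

Draw the proposals and the round types in advance, up to the first outright round $T$. Then $\mathbb ET=16$ and $\mathbb ET^2\le512$. If all $T$ proposals coincide, the answer is known without flips. Otherwise at most $T$ flips are needed. The expected number of flips per answer is therefore at most $16$. If the two weights differ by a factor of at least $R$, it is at most $\mathbb ET^2/R\le512/R$.

For a strong tester, the resulting player satisfies
$$\mathrm{KL}(P_\varepsilon\|P_\eta)\ge(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac14\ln\frac1\delta=\frac{\Delta^2N}4.\tag{9}$$

### D.3 Proof of Theorem 3

Let $c>0$ be a small absolute constant. Note that $N\ge4$ and $\Delta^2N\ge1$.

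**The term $N$ in part (a).** Take a tautology with uniform weights and $2K$ solutions, where $K\ge N^2$ is a power of two. Let the levels be single points. If $m\le cN$, then Lemma 7 with $J=1$ and $F=16m$ bounds the divergence by $436c^2+1024c\Delta^2N$. This contradicts (9).

**The weighted instance.** Let $R=2^t$ and $K=\lfloor L/(2t+2)\rfloor$, where the integer $t\ge1$ is chosen below. Use variables $v_i$ and $w_{i,l}$ for $1\le i\le2K-1$ and $1\le l\le t$, all in $S$. Take the clauses
$$v_{i+1}\to v_i\quad(i<2K-1),\qquad w_{i,l}\to v_i.$$
Give the literals $v_i$ and $\neg v_i$ the weights $1/(R+1)$ and $R/(R+1)$, and all other literals the weight $1/2$. The weight of an assignment is the product over its literals.

For $0\le i<2K$, exactly $R^i$ solutions have $i$ true $v$-variables. Each has weight proportional to $R^{-i}$. These sets are $2K$ levels of equal mass, and weights in different levels differ by a factor of at least $R$. Both $|S|$ and $\ln tilt$ are at most $L$.

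Put $J=1+\lceil2\log_2(1/\eta)\rceil$. Then $J!\ge\eta^{-2}$, so $(\eta-\varepsilon)^2/J!\le\Delta^2$. For $m\le K$, Lemma 7 with $F=512m/R$ gives
$$\mathrm{KL}(P_\varepsilon\|P_\eta)\le\Delta^2\big(436\,m^2/K+2^{15}J^2m/R\big).$$
Using $K\le L$ and $\sqrt{L/N}\le2+L/N$, we obtain
$$K\ge N,\quad R\ge J^2(2+L/N),\quad m\le c\sqrt{KN}\quad\Longrightarrow\quad\mathrm{KL}(P_\varepsilon\|P_\eta)=O(c\,\Delta^2N).\tag{10}$$

**The second term in part (a).** Let $R$ be the least power of two that is at least $J^2(2+L/N)$. Then $t=O(\ln(e+L/N+\ln(1/\eta)))$.

If $K<N$, then $L/t=O(N)$. The second term is then $O(N)$, and the uniform instance already gives the bound.

If $K\ge N$, then (9) and (10) force $m>c\sqrt{KN}=\Omega(\sqrt{NL/t})$. Taking the harder of the two instances proves (a).

**Part (b).** It suffices to treat $\delta=1/4$. Let $R$ be the least power of two that is at least $J^2(2+L)$. Since $L\ge\Delta^{-3}\ge\eta^{-6}$, we have $t=O(\ln L)$. For large $L$ it follows that $K=\Omega(L/\ln L)$ and $K\ge2L^{2/3}\ge N$.

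Suppose a weak tester draws $m\le c\sqrt{KN}$ samples. In particular $m\le cL$. Let $\mathcal G'_z$ sample from $p_\varepsilon$ on $(\varphi,S,\mathtt{wt})$ and be ideal on every other input. It is $\varepsilon$-close everywhere, so it is accepted with probability at least $3/4$.

The samplers $\mathcal G'_z$ and $\mathcal G_{\varepsilon,z}$ differ only on pairs from different levels. On such a pair, both return the lighter point with probability at most $7/R$, because $(1+\eta)/(1-\eta)\le7$. Hence $\mathcal G_{\varepsilon,z}$ is accepted with probability at least $3/4-7m/R\ge3/4-7c$.

On the other hand, $\mathcal G_{\eta,z}$ is accepted with probability at most $1/4$. By Pinsker's inequality, the divergence is at least $2(1/2-7c)^2$. For small $c$ this contradicts (10). Therefore $m>c\sqrt{KN}=\Omega(\Delta^{-1}\sqrt{L/\ln L})$. ∎
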